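# Minimax regret of multi-armed bandits with precedence relations and a divisible resource

Claude

*Autonomous unpublished manuscript*

**Abstract:** One unit of resource is shared, over a known horizon $N$, among $K$ projects whose rewards are Brownian motions with unknown and unrelated drifts in $[0,1]$. The resource may be split, but each part of it must obey the precedence relations. When the projects form successive phases, as in Chan, Fuh and Hu (2006), we prove that the minimax regret is within absolute constants of $\sqrt{KN}$ for all $N\ge K\ge2$. This is the order of the unconstrained problem. No logarithmic factor is lost, and early phases need not carry any information about later ones. For every other precedence relation and fixed $K$, the minimax regret has order $N^{2/3}$ if some project precedes all the others, and order $N$ otherwise. We also bound from below the product of the regrets at two parameter values, with a constant that is sharp for two arms. This bound rules out logarithmic regret as soon as there are two phases.

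## 1. Introduction

Let there be $K\ge2$ arms and a reflexive, transitive relation $\preceq$ on them. After an amount $n$ of resource-time has been spent on arm $a$, it has paid

$$(1.1)\qquad Y_a(n)=\mu_an+B_a(n),$$

where $B_1,\dots,B_K$ are independent standard Brownian motions and $\mu=(\mu_1,\dots,\mu_K)$ is unknown.

Identify the resource with $[0,1]$. At time $t$ a strategy places each point $v$ on an arm $\phi_t(v)$, subject to $\phi_t(v)\preceq\phi_{t'}(v)$ for $t\le t'$. Let $x_a(t)$ be the mass on arm $a$, and let $T_a(t)=\int_0^tx_a$. The processes $Y_a(T_a(t))$ are observed. Strategies are non-anticipating and may be randomized. With $\mu^*=\max_a\mu_a$ and gaps $g_a=\mu^*-\mu_a$, the regret and the minimax regret are

$$(1.2)\qquad R_N(\mu)=\sum_ag_aE_\mu T_a(N),\qquad R_N^*=\inf_\phi\sup_{\mu\in[0,1]^K}R_N(\mu).$$

In Hu and Wei [10], Fuh and Hu [9] and Chan, Fuh and Hu [3, 4], the resource moves in one piece. Those papers carry the logarithmic theory of Lai and Robbins [13] over to precedence relations. They rely on a positive information assumption: the arms share a parameter, so that later phases can be evaluated from earlier ones. Work on monotone arm sequences likewise needs unimodality or a parametric model; see Chen [5] and Jia, Li and Ravi [11]. For unrelated arms, a resource that moves in one piece has linear regret.

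A manager who cannot evaluate the next phase in advance may instead send a pilot there. Staggered rollouts are of this form, and their design for estimation is studied in [16]. The closest control problems known to us are those of Laiho, Murto and Salmi [14] and Ekström et al. [6], who treat gradual irreversible entry into one risky alternative under discounting and a two-point prior. A pilot cannot be recalled, so a misplaced one loses reward until the horizon. We show that in the model (1.1), for arms arranged in phases, this raises the minimax regret by at most an absolute constant factor.

Section 2 lists the assumptions and states the minimax rates for all precedence relations. Lower bounds are proved in Section 3, and the strategy is constructed in Section 4. Section 5 treats a resource made of finitely many units. Section 6 contains the lemmas on which the upper bound rests, and the Appendix gives the $N^{2/3}$ upper bound.

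## 2. The assumptions and the minimax rates

### 2.1. The assumptions

A1. The rewards follow (1.1), and $\mu$ ranges over all of $[0,1]^K$.

A2. The horizon $N$ is known, and moves allowed by $\preceq$ are instantaneous and free.

A3. The resource is arbitrarily divisible. This is relaxed in Section 5.

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. No attempt is made to keep such constants small.

By Girsanov's theorem, the Kullback–Leibler divergence of $P_\mu$ from $P_{\mu'}$, up to a bounded stopping time $\tau$, is

$$(2.1)\qquad \tfrac12\sum_a(\mu_a-\mu_a')^2E_\mu T_a(\tau).$$

We also use the classical boundary crossing bounds (see [15]): for $x,y>0$,

$$(2.2)\qquad P\Big\{\sup_{n\le n_0}|B(n)|\ge x\Big\}\le2e^{-x^2/(2n_0)},\qquad P\{B(n)\ge y+xn\text{ for some }n\}=e^{-2xy}.$$

### 2.2. Three types of relations

Call $\preceq$ *layered* if any two arms are comparable. The arms then fall into successive groups, which is the relation of [3, 4]. A *root* is an arm that precedes every arm.

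**Theorem 1.** *Assume* A1–A3.

(i) *If $\preceq$ is layered and $N\ge K$, then $\frac18\sqrt{KN}\le R_N^*\lesssim\sqrt{KN}$.*

(ii) *If $\preceq$ has a root but is not layered, and $N\ge8$, then $\frac18N^{2/3}\le R_N^*\lesssim(K\log2K)^{1/3}N^{2/3}$.*

(iii) *If $\preceq$ has no root, then $N/2\le R_N^*\le N$.*

Part (i) includes a single group, where there is no constraint, and $K$ groups, where no part of the resource ever returns to an arm it has left. By (ii) and (iii), the layered relations are exactly those that retain the $\sqrt N$ rate.

## 3. The regret lower bounds

*Proof of the lower bounds in Theorem 1.* (i) This is the argument of [2]. Under $\mu=0$ some arm $a$ has $ET_a(N)\le N/K$. Raise its mean to $\frac12\sqrt{K/N}$. By (2.1) and Pinsker's inequality, the two laws are within $1/4$ in total variation. Under the new law $ET_a(N)\le3N/4$, so the regret is at least $\sqrt{KN}/8$.

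(ii) Take incomparable arms $a,b$, and put $d=N^{-1/3}$ and $T=N^{2/3}\le N/2$. Let $\mu_a=\frac12+d$ and $\mu_b=\frac12$, with all other means zero. Let $\mu'$ exchange the means of $a$ and $b$.

At time $T$, let $z$ be the mass that can still reach both arms. Let $U_a$ and $U_b$ be the masses that cannot reach $a$ and $b$, respectively. Then $z+U_a+U_b\ge1$, and the mass $z$ has only visited arms of mean zero. Up to time $T$ the two laws are within $1/2$ in total variation. Since $d(N-T)\ge T/2$,

$$R_N(\mu)+R_N(\mu')\ge\tfrac T2\,(E_\mu z+E_\mu U_a+E_{\mu'}U_b)\ge T/4.$$

(iii) There are two inequivalent minimal arms, and no arm precedes both. One of them is therefore out of reach, from time zero, for an expected mass of at least $1/2$. Give it mean one and all other arms mean zero. □

The next bound concerns fixed parameter values.

**Theorem 2.** *Assume* A1–A3. *Let $b$ be an arm with $\Gamma:=\mu^*-\max\{\mu_a:b\preceq a\}>0$. Let $\mu'$ agree with $\mu$ except that $\mu_b'=\mu^*+\Gamma'\le1$, where $\Gamma'>0$. Put $I=(\mu_b'-\mu_b)^2/2$. If $R_N(\mu)$ and $R_N(\mu')$ are both $o(N)$, then*

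$$(3.1)\qquad \liminf_{N\to\infty}R_N(\mu)R_N(\mu')/N\ge4\Gamma\Gamma'/I.$$

*For two arms in two successive groups, the constant is attained for each such pair $\mu,\mu'$.*

*Proof.* Let $U(t)$ be the mass on $\{a:b\preceq a\}$. It is nondecreasing, and $x_b\le U$. Fix $\lambda\in(0,1)$. For $0<v\le\lambda$, put

$$\tau_v=\inf\{t:U(t)>v\}\wedge\lambda N,\qquad \alpha_v=P_\mu\{\tau_v<\lambda N\}.$$

Let $A=\int_0^\lambda\alpha_v\,dv$ and $\beta=P_{\mu'}\{\tau_\lambda=\lambda N\}$. Then

$$(3.2)\qquad R_N(\mu)\ge(1-\lambda)\Gamma NA,\qquad R_N(\mu')\ge(1-\lambda)\Gamma'E_{\mu'}\tau_\lambda.$$

Hence $A\to0$ and $\beta\to0$. The laws are equivalent, so $A>0$ for large $N$. Since $t<\tau_v$ implies $U(t)\le v$, Fubini's theorem gives

$$(3.3)\qquad \int_0^\lambda T_b(\tau_v)v^{-2}dv\le\int_0^{\tau_\lambda}\frac{x_b(t)}{U(t)}\,dt\le\tau_\lambda,$$

where $0/0=0$.

The divergence of $P_{\mu'}$ from $P_\mu$ up to $\tau_v$ is at least $E_{\mu'}\log f-E_\mu f+1$, for any positive $f$ observable by then. Let $w=A/2$. Take $f=f_v:=\max(1,v^2/w^2)$ on $\{\tau_v<\lambda N\}$, and $f=\lambda$ elsewhere. By (2.1),

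$$I\,E_{\mu'}T_b(\tau_v)\ge(1-\beta)\log f_v-\alpha_vf_v+1-\lambda+\beta\log\lambda.$$

Multiply by the weight $\max(v,w)^{-2}$ and integrate over $(0,\lambda]$. The weight and its product with $\log f_v$ both have integral $(2-o(1))/w$. By (3.3),

$$I\,E_{\mu'}\tau_\lambda\ge\frac{4-2\lambda-o(1)}w-\frac A{w^2}=\frac{4-4\lambda-o(1)}A.$$

Combining this with (3.2) and letting $\lambda\downarrow0$ proves (3.1).

For two arms, let $X$ be the running maximum of the log likelihood ratio of $\mu'$ to $\mu$. Keep mass $\min(1,N^{-1/2}e^{X/2})$ on $b$. Under $\mu$, the variable $X$ is dominated by a standard exponential, so $R_N(\mu)\le2\Gamma\sqrt N$. Under $\mu'$, raising $X$ by $dx$ takes expected resource-time $dx/I$. Thus $R_N(\mu')\le\Gamma'\sqrt N\int_0^\infty e^{-x/2}dx/I=2\Gamma'\sqrt N/I$. □

**Corollary 1.** *Assume* A1–A3, *and let $\preceq$ be layered with at least two groups. No strategy is uniformly good in the sense of* [3], *that is, has $R_N(\mu)=o(N^\alpha)$ for all $\mu$ and all $\alpha>0$. If $\sup_\mu R_N(\mu)=O(\sqrt N)$, then $R_N(\mu)$ has exact order $\sqrt N$ whenever $\mu^*<1$ and the last group contains no optimal arm.*

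*Proof.* Apply (3.1) with $b$ in the last group. □

## 4. A rate-optimal strategy

Let $\preceq$ be layered and $N\ge K$. Number the arms so that $a\le b$ implies $a\preceq b$. The strategy only moves resource to higher numbers. Put

$$\varepsilon=\sqrt{K/N},\qquad\text{so that}\qquad N\varepsilon=K/\varepsilon=\sqrt{KN}.$$

There are two costs: most of the resource waits for information, and pilots are stranded. Balancing them at one scale of gaps already costs order $\sqrt{KN}$, and there may be $\log N$ scales. To avoid paying at every scale, the strategy also looks for improvements in short windows ahead and in small random subsets. We shall show that these cheap searches are rarely inadequate.

The resource starts on arm 1 as the *main body*, whose position is denoted by $p$. To *observe arm $b\ge p$ for an amount $n$* in a time slot of length $u$, detach a new *pilot* of mass $n/u$, send it to $b$, and record the next $n$ units of the path $Y_b$. Any surplus is discarded, so different recordings have independent noise. A pilot then rests until the main body leaves its arm and takes it along. The strategy also keeps a *level* $L$, initially 0, and a *leader*, initially arm 1.

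There is a stage $k=0,1,\dots$ for each $\delta=\delta_k=2^{-k}\ge\varepsilon/K$. Put

$$\ell_k=\Lambda/(\varepsilon\delta_k),\qquad \delta^\circ=K^{10}\varepsilon.$$

A stage is *early* if $\delta>\delta^\circ$, and *late* otherwise. There are $O(\log2K)$ late stages. The absolute constants $h_0\ge100$ and $\Lambda$ are fixed, in that order, in Section 6.1. Stage $k$ has two parts.

1. *Walking.* This part lasts for an independent exponential time with mean $\ell_k$. Let $n$ and $Y$ be the resource-time and the reward accumulated on arm $p$ during all walks so far. Whenever $p$ is smaller than the leader and

$$(4.1)\qquad Y+1/\varepsilon\le nL,$$

move the main body to $p+1$.

2. *Searching.* This part lasts for time $\ell_k$, during which the main body stays at its position $p=p_k$. Go through the indices $\sigma\in\{1,2,4,\dots\}$ with $\sigma^{20}\le K$ in decreasing order. For each index use the *global* size $M=K$ and, in early stages only, the *local* size $M=\sigma^{20}$. Put

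$$W=\{p,\dots,\min(K,M\lceil p/M\rceil+M)\},\qquad \Delta=\sigma M\delta,\qquad h=h_0\sigma^{1/4}.$$

For each size run two searches of the window $W$, one after the other:

$$\text{coarse: }(r,s)=(\Delta,2M),\qquad\text{fine: }(r,s)=(\Delta/\sigma^2,\lceil M/\sigma^8\rceil).$$

Each search is given time $\ell_k\sigma^{-1/4}/30$; these times sum to less than $\ell_k$. The time of a search is divided equally among the following three steps. In (a) and (b), round $i$ receives the fraction $(i+1)^{-2}/2$ of its step.

(a) *Screening.* Let $\Delta_i=2^i\Delta$, and let $i_0\ge0$ be least with $\Delta_{i_0}\ge1$. For $i=i_0,\dots,0$, observe each remaining arm of $W$ for an amount $h(i+1)/\Delta_i^2$, and discard it if its average is below $L-\Delta_i$. Let $S$ be the set of survivors. If $S$ is empty, the search ends.

(b) *Knockout.* Choose $\min(s,|S|)$ arms of $S$ uniformly at random. In round $i=0,1,\dots$, observe each remaining arm for an amount $h(i+1)/(0.9^ir)^2$. Pair the arms, giving a bye to a uniformly chosen arm if their number is odd. Keep the arm with the higher average in each pair. Continue until one arm $b_0$ remains.

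(c) *Certification.* Put

$$H_j=2^jh_0\log2M,\qquad \tau_j=2^{-j}r,\qquad n_j=2H_j/\tau_j^2.$$

Let $J\ge0$ be least with $H_J\ge h_0\log2K+2\log^+(\delta/\delta^\circ)$. In the first half of the step, observe $b_0$ for an amount $n_0$, obtaining the average $m_0$.

For $j=0,\dots,J-1$, send a moving pilot, called *wave $j$*, from $p$ towards $b_j$. On each arm before $b_j$ in turn, it records a fresh path $Y(n)$, $n\le n_j$. It passes to the next arm as soon as

$$(4.2)\qquad Y(n)-n(m_j-3\tau_j)=-n_j\tau_j.$$

It stops if this has not happened by $n_j$, or on reaching $b_j$. Call its final arm $b_{j+1}$. There it records a fresh average $m_{j+1}$ over an amount $n_{j+1}$, and rests. Its mass is chosen to supply the amount $(2M+8)n_j$ in the fraction $2^{-j-2}$ of the step.

The search issues the *certificate* $m_J-2r$ for arm $b_J$. If this exceeds $L$, it becomes the new level and $b_J$ becomes the leader.

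After the last stage, the main body walks until time $N$. In the analysis all stages are run to completion, but regret is counted only up to $N$.

Knockout schemes with geometrically increasing precision go back to [7, 8]. Random subsets are used to find one of many good arms in [12]. Rule (4.1) plays the part of the horizon-dependent confidence bound with which Audibert and Bubeck [1] removed the logarithm in the unconstrained problem.

**Theorem 3.** *Assume* A1–A3, *let $\preceq$ be layered, and let $N\ge K$. The strategy above is feasible, and $R_N(\mu)\lesssim\sqrt{KN}$ for all $\mu\in[0,1]^K$.*

*Proof.* By Lemma 1 the pilots have total mass at most $1/4$, so the strategy is feasible. The regret of the main body is at most

$$(4.3)\qquad D=E\int_0^Ng_{p(t)}\,dt.$$

Lemma 4 gives $D\lesssim\sqrt{KN}$. Lemma 5 bounds the regret of the pilots by a constant multiple of $D+\sqrt{KN}$. □

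## 5. Indivisible units

Suppose the resource consists of $m$ units of mass $1/m$, each of which moves in one piece. The case $m=1$ is the constraint of [3, 4].

**Theorem 4.** *Assume* A1–A2, *let $\preceq$ be layered with at least two groups, and let $N\ge K$. With $m$ units, the minimax regret is at least $N/(8m)$. It is $O(\sqrt{KN})$ if $m\ge C\sqrt{KN}\log^3(2N)$, for an absolute constant $C$.*

*Proof.* Let $\mu_1=1/2$ and all other means be zero. Let $\mu'$ differ only in that $\mu_K'=1$. The laws agree until a unit enters the last group. If this happens by time $N/2$ with probability $\pi$, then $R_N(\mu)\ge\pi N/(4m)$ and $R_N(\mu')\ge(1-\pi)N/4$. This gives the lower bound.

The strategy of Section 4 uses $O(K\log^32N)$ pilots. Round each mass up to a multiple of $1/m$. For large $C$ the added mass is at most $\varepsilon/4$, and it costs at most $N\varepsilon/4$. The recorded amounts are unchanged and the main body keeps mass at least $1/2$, so the analysis of Section 6 applies to the rest. □

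For fixed $K$, the number of units needed for the $\sqrt N$ rate is thus $\sqrt N$ up to logarithmic factors.

## 6. Analysis of the strategy

Fix an optimal arm $a^*$. Write $G=(\mu^*-L)^+$, which never increases. Let $G_k$ be its value at the start of stage $k$, and so throughout walk $k$.

### 6.1. A single search

Put $\gamma=\varepsilon/(M\sqrt\sigma)$. We have $|W|\le2M$ and, since $\sigma^{20}\le M\le K$,

$$(6.1)\qquad \delta\le r\le\Delta\le K^2\delta,\qquad(\Delta/r)^2\sqrt{sM}\lesssim M,\qquad(\Delta/r)^2\log2M\lesssim\sqrt M.$$

**Lemma 1.** *A pilot in screening round $i$, a pilot in knockout round $i$, the first certification pilot and wave $j$ have masses at most $C/\Lambda$ times*

$$(6.2)\qquad \frac{\gamma\,2^{-i}(i+1)^3}{\Delta_i},\qquad\frac{\gamma\Delta(i+1)^3}{0.81^ir^2},\qquad\frac{\gamma\Delta\log2M}{r^2},\qquad\frac{16^j\varepsilon}\delta,$$

*respectively, where $C$ depends only on $h_0$. For a large enough absolute constant $\Lambda\ge1$, all pilots together have mass at most $1/4$.*

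*Proof.* Divide each amount by its time slot, using (6.1) for the waves. A knockout round retains at most $2/3$ of its arms. By (6.1), the first three kinds of pilot in one search therefore have total mass $\lesssim\gamma M/(\Lambda\Delta)=\varepsilon/(\Lambda\sigma^{3/2}M\delta)$. As $M\delta\ge\varepsilon$ in every search, the sum over all searches is $\lesssim1/\Lambda$.

In late stages $J=0$. In early stages $2^J\lesssim\log(2K\delta/\delta^\circ)$. Each stage has $O(\log2K)$ searches, so

$$(6.3)\qquad \sum_{\text{all waves}}16^j/\delta\lesssim\log^5(2K)/\delta^\circ.$$

Hence the waves also have total mass $\lesssim1/\Lambda$. □

In step (c), let $\xi_j$ be the largest of $|m_j-\mu_{b_j}|$ and the quantities $\sup_n|Y(n)-\mu_an|/n_j$ for the paths tested in (4.2) by wave $j$. For $j=J$ only the first term is present. By (2.2),

$$(6.4)\qquad P\{\xi_j\ge z\tau_j\mid\text{past}\}\le6Me^{-z^2H_j}.$$

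If wave $j$ stops at $a<b_j$, then $\mu_a\ge m_j-4\tau_j-\xi_j$. So in all cases

$$(6.5)\qquad g_{b_{j+1}}\le g_{b_j}+4\tau_j+2\xi_j.$$

Call wave $j$ *faulty* if $\xi_j\ge\tau_j$. If a wave that is not faulty passes $a$, then $\mu_a<m_j-3\tau_j$, and so $g_a>g_{b_j}+2\tau_j$. For such a wave, (6.5) gives

$$(6.6)\qquad g_{b_{j+1}}\le3g_a\quad\text{for }p_k\le a\le b_{j+1}.$$

Call a certificate *unsound* if it exceeds $\mu_{b_J}-r$. This has probability at most

$$e^{-H_J}\le(2K)^{-100}\min\{1,(\delta^\circ/\delta)^2\}.$$

Also $E(m_J-2r-\mu_{b_J})^+\lesssim re^{-H_J}$. Let $\Omega$ be the sum of these positive parts over all searches. Summation gives

$$(6.7)\qquad P\{\text{some certificate is unsound}\}\lesssim K^{-90},\qquad E\Omega\lesssim\varepsilon.$$

The gap of the leader is always at most $G+\Omega$.

Let $q=2^{-168}$, and let $n_W(x)$ count the arms of $W$ with gap at most $x$.

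**Lemma 2.** *For large enough absolute constants $h_0$ and $C_1$, the following hold with probability at least $1-q$, given the past at the start of the search.*

(i) *A coarse search with $n_W(x)\ge1$ ends with $G\le x+25r$.*

(ii) *A fine search ends with $G\le26r$, provided that either $n_W(r)\ge C_1\sigma^8$, or $n_W(r)\ge1$ and $n_W(G_k+2\Delta)\le s/2$.*

*Proof.* In (ii) put $x=r$. Call an arm good if its gap is at most $x$. We may suppose that $G>x$ at the start. Good arms then have mean above $L$, and each is discarded in screening with probability at most $\sum_ie^{-h(i+1)/2}$.

We first check that a good arm enters the knockout with probability as near to one as we wish. In (i) all survivors enter.

In the first case of (ii), Markov's inequality shows that at least half of the good arms survive with high probability. The random subset then misses them with probability at most $\exp\{-sC_1\sigma^8/(4M)\}\le e^{-C_1/4}$.

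In the second case, an arm with gap above $G_k+2\Delta$ survives with probability at most $e^{-h/2}$. More than $s/2$ such arms survive with probability at most $4\sigma^8e^{-h/2}$, which is small uniformly in $\sigma$. Otherwise all survivors enter.

In knockout round $i$, the best remaining mean drops by more than $0.9^ir$ with probability at most $e^{-h(i+1)/4}$. Outside these events, $g_{b_0}\le x+10r$. If also $\xi_j<\tau_j$ for all $j$, then (6.5) gives $g_{b_J}\le x+22r$, and the certificate is at least $\mu^*-x-25r$. By (6.4), the exceptional probabilities can be made to total less than $q$. □

Let $\mu_an+B_a'(n)$ be the path collected on arm $a$ during walks. Put

$$Z_a=\sup_{n>0}\{-B_a'(n)-1/\varepsilon\}/n.$$

By (2.2) and (4.1),

$$(6.8)\qquad P\{Z_a\ge x\}=e^{-2x/\varepsilon},\qquad L\ge\mu_a-Z_a\ \text{ once the main body has left }a.$$

Let $a^\circ$ be the first arm with gap at most $\delta^\circ/2$. Call a search *regular* if it is global, or if it is local and $a^\circ\in W$. In regular searches of size $M$, the number $\lceil p/M\rceil$ has at most two possible values. Their windows therefore lie in a nonrandom set of at most $4M$ arms.

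**Lemma 3.** *We have $P\{G_k>x\}\lesssim(K\delta_k/x)^8$, including for the value of $G$ after the last stage. For each search and each arm $b$ with $g_b>0$,*

$$(6.9)\qquad P\{\text{regular, }b\text{ is observed in screening round }i\}\lesssim(\Delta_i/g_b)^8,$$

$$(6.10)\qquad P\{\text{regular, }b\in S\}\lesssim(\Delta/g_b)^8,$$

$$(6.11)\qquad P\{\text{regular, wave }j\text{ is faulty and ends at }b\}\lesssim Me^{-H_j/2}\min\{1,(\Delta/g_b)^4\}.$$

*Without the word "regular", these bounds hold with $K\Delta_i$ and $K\Delta$ in place of $\Delta_i$ and $\Delta$. Moreover, $E[(\mu^*-m_j)^+;S\ne\emptyset]\lesssim K^2\Delta$.*

*Proof.* While $p\le a^*$, Lemma 2(i) applies with $x=0$ to the global coarse search of index 1. Once $p>a^*$, we have $G\le Z_{a^*}$. Hence

$$P\{G_k>x\}\le q^{\#\{j<k:\,25K\delta_j\le x\}}+e^{-2x/\varepsilon}.$$

Since $G\le1$ and $\varepsilon\le2K\delta_k$, the first assertion follows.

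We next show that, at the start of any search,

$$(6.12)\qquad P\{\text{regular},\ G>x\}\lesssim(\Delta/x)^8.$$

For global searches this follows from the first assertion. Consider a local search of index $\sigma$ with $a^\circ\in W$. The local windows of larger indices $\sigma'$ contain $W$ and have already been searched. Each of those coarse searches ended with $G\le26\sigma'^{21}\delta$ with conditional probability at least $1-q$.

Suppose $j$ of the larger indices satisfy $26\sigma'^{21}\delta\le x$. The left side of (6.12) is then at most $q^jP\{G_k>x\}$. If some larger index fails the inequality, then $x\lesssim2^{21j}\Delta$, and so $q^j\lesssim(\Delta/x)^8$. Otherwise $q^j=(\Delta/\bar\Delta)^8$, where $\bar\Delta\gtrsim K\delta$ belongs to the largest local index, and we use the first assertion. This proves (6.12).

If $G\le x/4$ and $\Delta_i\le x/4$, an arm with gap at least $x$ survives screening round $i$ with probability at most $e^{-x^2/(8\Delta_i^2)}$. With (6.12), this gives (6.9) and (6.10); the case $i=i_0$ is trivial. It also gives

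$$P\{\text{regular},\ g_{b_0}\ge x\}\lesssim M(\Delta/x)^8.$$

For $z\ge1$, (6.4) and (6.5) show that $g_{b_j}\le g_{b_0}+12zr$ for all $j$, except with probability $O(Me^{-z^2H_0})$. Hence the last display also holds for $b_{j+1}$. Its geometric mean with (6.4) gives (6.11).

Without regularity, use $P\{G>x\}\lesssim(K\Delta/x)^8$ in place of (6.12). The last assertion follows by integrating the resulting tail bounds in $\mu^*-m_j\le g_{b_j}+\xi_j$. □

### 6.2. The main body

**Lemma 4.** $D\lesssim\sqrt{KN}$.

*Proof.* Say that the main body *lags* if $p$ is smaller than the leader and $g_p>\max(2G,\varepsilon)$. While it lags on arm $a$ during a walk, (4.1) fails and $L>\mu_a+g_a/2$. Thus $B_a'(n)+1/\varepsilon>ng_a/2$. The set of such $n$ has expected measure at most

$$\frac4{\varepsilon g_a}+\int_0^\infty e^{-ng_a^2/32}dn\le\frac{36}{\varepsilon g_a}.$$

Since $n$ grows at rate at least $1/2$, lagging during walks costs at most $72K/\varepsilon$ in expectation.

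Let $A_k$ be the event that the main body lags at the end of walk $k$. If $T$ is exponential with mean $\ell$ and independent of a nonnegative process $f$, then $\ell Ef(T)=E\int_0^Tf$. Therefore

$$(6.13)\qquad \sum_k\ell_kE[g_{p_k};A_k]\le72K/\varepsilon.$$

Let $\widetilde G_k$ be the largest of the gaps $g_a$ not exceeding $2G_k$. Put $V_k=\widetilde G_k/\delta_k$ if $p\le a^*$ at the start of stage $k$, and $V_k=0$ otherwise.

At times in stage $k$ not covered by the preceding two bounds, $g_p\le\widetilde G_k+\varepsilon+2\Omega$. Once $a^*$ has been left, $G\le Z_{a^*}$. After the last stage, $EG\lesssim\varepsilon$ by Lemma 3. With (6.7) and (6.8), this yields

$$D\lesssim K/\varepsilon+N\varepsilon+\varepsilon^{-1}\sum_kEV_k.$$

It remains to prove that $\sum_kEV_k\lesssim K$.

Always $V_{k+1}\le2V_k$, and $V_{k+1}=0$ if $p_k>a^*$. Suppose $p_k\le a^*$ and that stage $k$ has a search with $r\le\widetilde G_k/416$ for which Lemma 2 gives $G\le26r$. Then $V_{k+1}\le V_k/4$ with probability at least $1-q$. In either situation,

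$$(6.14)\qquad E[V_{k+1}\mid\text{past at the end of walk }k]\le V_k/2.$$

Call all remaining stages *exceptional*. Since $V_0\le1$, summing (6.14) gives

$$\sum_kEV_k\le2+4\sum_kE[V_k;\,k\text{ exceptional}].$$

A stage with $V_k\ge416K$ is not exceptional, because of the global coarse search of index 1.

Stages with $V_k$ below an absolute constant contribute $O(K)$, since each arm $a$ contributes a geometric series of values $g_a/\delta_k$. Late stages with $V_k\lesssim K^{19/20}$ contribute $O(K^{19/20}\log2K)=O(K)$.

For fine searches, $r/\delta=M/\sigma$. This equals $\sigma^{19}$ for local searches and $K/\sigma$ for global ones. These numbers run from 1 to $K$ with consecutive ratios at most $2^{20}$, and the smallest global one is $O(K^{19/20})$. In each remaining exceptional stage we can therefore select an available fine search with

$$416M/\sigma\le V_k\lesssim M/\sigma.$$

We may assume that $M$ exceeds any fixed constant. Hence $C_1\sigma^8\le s/2$, because $M/\sigma^{16}\ge M^{1/5}$.

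Group these stages by the type of search selected and by the value of $\lceil p_k/M\rceil$. There are at most $2K/M$ groups for each type. Within a group the windows shrink as $k$ increases. The hypothesis of Lemma 2(ii) must fail, in one of two ways.

*Case 1: $1\le n_W(r)<C_1\sigma^8$ and $n_W(G_k+2\Delta)>s/2$.* A gap that is at most $G_k+2\Delta$ is at most $\max(\widetilde G_k,4\Delta)\le C_2\Delta$, for an absolute $C_2$. Thus

$$n_W(r)<s/2<n_W(C_2\Delta).$$

After its first occurrence in a group, this cannot recur once $C_2\Delta$ has fallen below the first value of $r$. So it occurs $O(\log2\sigma)$ times per group. The total contribution is

$$\lesssim\sum_\sigma\frac KM\cdot\frac M\sigma\,\log2\sigma\lesssim K.$$

*Case 2: $n_W(r)=0$.* The search is local, as a global window would contain $a^*$. Let $r_0>\varepsilon$ be the value of $r$ at the first such stage in a group. At later stages of the group $p_k$ lies in that first window, so $g_{p_k}>r_0$.

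Since $\widetilde G_k\lesssim r$, all but $O(1)$ of these stages have $g_{p_k}>\widetilde G_k$, and hence $g_{p_k}>2G_k$. Then either $A_k$ occurs, or $p_k$ is the leader and $g_{p_k}<2\Omega$. In both events,

$$V_k\le(g_{p_k}\mathbf 1_{A_k}+2\Omega)/\delta_k.$$

By (6.13) and (6.7), the expected sum of the right side over all stages is $O(K)$. The $O(1)$ other stages per group contribute $\lesssim\sum_\sigma K/\sigma\lesssim K$. □

### 6.3. The pilots

**Lemma 5.** *The expected regret of the pilots is $\lesssim D+\sqrt{KN}$.*

*Proof.* We treat moving waves, resting waves that are not faulty, and then all other pilots.

Let wave $j$ record an amount $\nu\le n_j$ in the test (4.2) on arm $a$. Wald's equation gives $(m_j-3\tau_j-\mu_a)E\nu\le n_j\tau_j$, conditionally on the past. Hence

$$g_aE\nu\le n_j\{(\mu^*-m_j)^++4\tau_j\}.$$

By Lemma 3 and (6.1), the regret of the wave while it moves is $\lesssim Mn_jK^2\Delta\lesssim8^jK^3/\delta$. By (6.3), the sum over all waves is $\lesssim1/\varepsilon$.

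By (6.6), a resting wave that is not faulty has gap at most $3g_{p(t)}$ until it rejoins the main body. Such waves cost at most $3D$ in all.

Call the other pilots *charged*. They are the pilots of steps (a) and (b), the first certification pilots, and the faulty waves at rest. The *rate* of a pilot is its mass times the gap of its arm. We shall use repeatedly that, for $\alpha\ge2$ and $y>0$,

$$(6.15)\qquad \sum_{k\in\mathbb Z}2^ky\,\min\{1,(2^ky)^{-\alpha}\}\lesssim1.$$

*Regular searches.* Fix $\sigma$, the choice of global or local, and the choice of coarse or fine. We show that the regular searches of this type, over all stages, have total expected rate $\lesssim\gamma M=\varepsilon/\sqrt\sigma$. Summing over the types then gives regret $\lesssim N\varepsilon$.

Only $4M$ fixed arms are involved. By (6.2), (6.9) and (6.15), screening contributes $\lesssim\gamma$ per arm. By (6.2), (6.11) and (6.15), faulty waves contribute

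$$\lesssim\varepsilon\sigma M^3\sum_j16^je^{-H_j/2}\lesssim\varepsilon/\sqrt\sigma.$$

In a knockout match the better arm wins with probability at least $1/2$, and byes are uniform. So the average gap of the remaining arms does not increase in expectation, while their number falls by a factor of at least $3/2$ per round. For $1\le u\le2M$, define

$$Q(u)=\sum_kE\Big[\sum_{b\in S}\frac{g_b}\Delta\min\Big(1,\frac u{|S|}\Big);\ \text{regular}\Big].$$

Since $2/3<0.81$, (6.2) shows that the knockout pilots and first certification pilots contribute

$$\lesssim\gamma(\Delta/r)^2\{Q(s)+Q(1)\log2M\}.$$

By (6.1), it suffices to prove that

$$(6.16)\qquad Q(u)\lesssim\sqrt{uM}.$$

For $j\in\mathbb Z$, consider the pairs $(k,b)$ with $2^{j-1}<g_b/\Delta\le2^j$. Each arm is in at most one such pair, at a stage $k(b)$. Let $Q_j$ be the sum over these pairs of $E[\min(1,u/|S|);\,b\in S,\text{ regular}]$. By (6.10), $Q_j\lesssim M2^{-8j}$.

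For a second bound, let $b$ have rank $d$ in $W$, with the best mean first and ties broken by arm number. Given the past, arms survive screening independently. Better arms survive with probability at least that of $b$, say $\pi$. Therefore

$$E\big[\mathbf 1_{\{b\in S\}}/|S|\ \big|\ \text{past}\big]\le\pi E\,\frac1{1+\mathrm{Bin}(d-1,\pi)}\le\frac1d.$$

Fix one of the two possible values of $\lceil p/M\rceil$. Consider the arms $b$ for which stage $k(b)$ has this value and has $b$ in its window. If $b'$ is another such arm and is better than $b$, then $k(b')\ge k(b)$. As the windows shrink, $b'$ also lies in the window at stage $k(b)$. Thus, on every sample path, the $i$th best of these arms has rank at least $i$ at its own stage. It follows that

$$Q_j\lesssim\sum_{i\le2M}\min(1,u/i)\lesssim u\log(4M/u).$$

Combining the two bounds,

$$Q(u)\le\sum_j2^jQ_j\lesssim M^{1/8}\{u\log(4M/u)\}^{7/8}\lesssim\sqrt{uM},$$

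which is (6.16).

*Irregular searches.* These are local. Let $\rho$ be the total rate of the charged pilots of all local searches. We bound its $L^2$ norm by Minkowski's inequality, (6.15), and Lemma 3 without regularity.

For one arm and one type, summed over stages, screening contributes $\lesssim K\gamma$. The knockout pilots and first certification pilot on one arm have total mass $\lesssim\gamma\Delta M/r^2\le\gamma K^2/\Delta$, and they are present only if that arm is in $S$. They contribute $\lesssim K^3\gamma$. Faulty waves contribute $\lesssim K\varepsilon\sigma M^{3/2}\sum_j16^je^{-H_j/4}\lesssim K\gamma$. Summing over arms and types,

$$(6.17)\qquad (E\rho^2)^{1/2}\lesssim K^4\varepsilon.$$

Let $F$ be the event that the main body leaves $a^\circ$ in an early stage. Sound certificates from early stages are below $\mu^*-\delta^\circ$. So $F$ requires an unsound certificate or $Z_{a^\circ}\ge\delta^\circ/2$. By (6.7) and (6.8), $P(F)\lesssim K^{-90}$. The Cauchy–Schwarz inequality and (6.17) give $NE[\rho;F]\lesssim N\varepsilon$.

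Outside $F$, the window of an irregular search lies wholly before $a^\circ$. Its pilots are thus detached only while $p<a^\circ$, when $g_p>\delta^\circ/2$. At those times

$$\rho\le\delta^\circ/2+2\rho^2/\delta^\circ\le g_p+2\rho^2/\delta^\circ.$$

By (6.17), their regret is at most $D+2NE\rho^2/\delta^\circ\lesssim D+N\varepsilon$. □

## 7. Appendix

*Proof of the upper bound in Theorem 1(ii).* Let $d=(K\log(2K)/N)^{1/3}$. We may assume $d<1$. Keep the main body at a root for time $T=CNd$.

Put $\Delta_i=2^id$, and let $i_0$ be least with $\Delta_{i_0}\ge1$. For $i=i_0,\dots,0$, use time $T/\{2(i+1)^2\}$ to observe each remaining arm with a new pilot, for an amount $32(i+1)\log(2K)/\Delta_i^2$. Discard the arms whose averages are more than $\Delta_i$ below the largest. At time $T$, move the main body to any survivor.

The pilots of round $i$ have total mass at most $64(i+1)^34^{-i}/C$. The strategy is therefore feasible for a large absolute constant $C$.

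Let $\xi_i$ be the largest absolute error of an average in round $i$. By (2.2),

$$E\xi_i\lesssim\Delta_i,\qquad E(2\xi_i-\Delta_i)^+\lesssim4^{-i}\Delta_i.$$

In round $i$ the best remaining mean falls by at most $(2\xi_i-\Delta_i)^+$. Every survivor is within $\Delta_i+2\xi_i$ of the best arm that entered the round. The largest gap among the survivors of round $i$ therefore has expectation $\lesssim\Delta_i$. Hence

$$R_N(\mu)\lesssim T+Nd+N\sum_i(i+1)^34^{-i}\Delta_{i+1}\lesssim Nd=(K\log2K)^{1/3}N^{2/3}.\qquad\square$$

## References

[1] Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *Proc. COLT*.

[2] Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **32**.

[3] Chan, H. P., Fuh, C.-D. and Hu, I. (2006). Multi-armed bandit problem with precedence relations. arXiv:math/0702819.

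[4] Chan, H. P., Fuh, C.-D. and Hu, I. (2007). Optimal strategies for a class of sequential control problems with precedence relations. *Ann. Statist.* **35**. arXiv:math/0609431.

[5] Chen, N. (2021). Multi-armed bandit requiring monotone arm sequences. *Proc. NeurIPS*.

[6] Ekström, E., Kitapbayev, Y., Milazzo, A. and Tolonen-Weckström, T. (2024). An irreversible investment problem with a learning-by-doing feature. Preprint.

[7] Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* **7**.

[8] Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.* **23**.

[9] Fuh, C.-D. and Hu, I. (2000). Asymptotically efficient strategies for a stochastic scheduling problem with order constraints. *Ann. Statist.* **28**.

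[10] Hu, I. and Wei, C. Z. (1989). Irreversible adaptive allocation rules. *Ann. Statist.* **17**.

[11] Jia, S., Li, A. A. and Ravi, R. (2023). Markdown pricing under an unknown parametric demand model. arXiv:2312.15286.

[12] Katz-Samuels, J. and Jamieson, K. (2020). The true sample complexity of identifying good arms. *Proc. AISTATS*.

[13] Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. in Appl. Math.* **6**.

[14] Laiho, T., Murto, P. and Salmi, J. (2025). Gradual learning from incremental actions. *Theoretical Economics* **20**.

[15] Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41**.

[16] Xiong, R., Athey, S., Bayati, M. and Imbens, G. (2024). Optimal experimental design for staggered rollouts. *Management Science* **70**.
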